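# Limits of distance-based change point detection in non-sparse high dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many distribution-free change point methods replace the $n\times p$ data matrix by an $n\times n$ matrix of distances. We show that this step can erase a large non-sparse change in almost the whole high dimensional regime, whichever distance and whichever statistic are used. We consider binary variables that form independent blocks of bounded size, together with a fixed share of noise variables. If any three variables are independent and balanced, then the law of the entire distance matrix is within total variation $O(n\log^{10}p/p)$ of its law under complete independence. This holds simultaneously for all distances that ignore the labels of the variables. Under pairwise independence the bound is $O(n\log^{10}p/\sqrt p)$. Both thresholds, $n\approx p$ and $n\approx\sqrt p$, are sharp up to logarithmic factors. In contrast, a distance that uses the order of weakly dependent variables locates every non-sparse change from two observations per segment, down to the optimal size of order $1/\log p$.

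**Keywords:** *Distance matrix; Gram matrix; High dimensional change point; Minimax lower bound; Total variation universality.*

## 1. Introduction

Change point analysis asks whether the distribution of a data sequence changes, and where. When the dimension $p$ is much larger than the sample size $n$, the distributions cannot be estimated and some summary of the data is needed. This is most pressing for high-dimensional low-sample-size (HDLSS) data, where $n$ may stay fixed as $p\to\infty$ (Hall et al., 2005).

A standard summary is the matrix of interpoint distances. It underlies the energy method of Matteson and James (2014), the graph method of Chen and Zhang (2015), the kernel method studied by Garreau and Arlot (2018) and the procedure of Li (2020). Drikvandi and Modarres (2025) make it the centre of their approach to non-sparse changes. They pass from the $n\times p$ matrix to an $n\times n$ matrix in order to avoid dimension reduction, and they aim at general distributional changes. In their simulations the Euclidean distance loses power when the mean and variance are unchanged, and the $L_1$ distance recovers part of it. This raises the question that we answer here. Can a better distance, or a better use of the matrix, detect every non-sparse change?

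Existing guarantees for HDLSS data mainly concern location, scale and marginal distributions. See Dawn et al. (2021), Ghoshal et al. (2025, 2026) and Ray Choudhury and Xie (2026). Chakraborty and Zhang (2021) and Chakraborty et al. (2021) reach joint distributions within groups of variables supplied by the user.

The known negative results concern particular statistics. The closest is due to Zhu and Shao (2021). They show that permutation tests based on energy distances and kernel discrepancies have trivial power when all bivariate marginals agree, provided, for finitely dependent variables, that $n^2=o(p)$. Yan and Zhang (2023) describe which moments a kernel statistic detects as $n$ grows with $p$. These results leave open whether the information is still present elsewhere in the matrix. As Song (2026) notes, that is a question about the joint law of all the distances.

For independent log-concave variables, the Gram matrix is close in total variation to a Gaussian matrix when $n^3\ll p$, up to logarithms (Bubeck and Ganguly, 2018). The Gaussian approximation fails when $n^3\gg p$ (Bubeck et al., 2016), so it cannot serve in most of the range considered here.

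Our main contributions are as follows.

i) We prove a total variation universality theorem for the distance matrix of dependent binary variables, valid for $n=o(p/\log^{10}p)$. To our knowledge it is the first bound that covers all distance-based methods with $n$ nearly as large as $p$.

ii) We deduce that one explicit change, which ties the variables together in groups of four, is invisible to all these methods throughout that range. The same is true of changes whose size is arbitrarily close to the largest possible.

iii) We show that the thresholds are sharp up to logarithms. Distances need about $\sqrt p$ observations to see a parity relation among three variables, and about $p$ for four or more.

iv) We show that the loss is avoidable when the variables are ordered and weakly dependent. A four-point statistic then locates every non-sparse change at the minimax rate.

The proof of i) uses no Gaussian approximation. It removes one observation at a time, in the spirit of the cavity method and of high temperature graph expansions for spin glasses (Aizenman et al., 1987; Talagrand, 2011). An entropy bound, the coupling of Mineka (1973) and symmetry take the place of a local limit theorem.

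We write $\mathrm{TV}$ for total variation distance, $\mathcal L(Y)$ for the law of $Y$, $\|\mu\|$ for the total mass of $|\mu|$ and $\triangle$ for symmetric difference. A *fair sign* is uniform on $\{-1,1\}$. For an array $x$ of signs and a set $S$ of its positions, $\chi_S(x)$ is the product of the entries in $S$. Logarithms are natural unless a base is shown. The constants $c,C>0$ may change from line to line.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent random vectors in $\{-1,1\}^p$ with distributions $F_1,\dots,F_n$. The single change point problem is

$$H_0:F_1=\dots=F_n\qquad\text{against}\qquad H_1:F_1=\dots=F_{\tau-1}\ne F_\tau=\dots=F_n .$$

A lower bound for binary data applies to any method that claims to handle general distributions.

We measure the *size* of a change from $F$ to $G$ by Ornstein's distance

$$\bar d(F,G)=\min E\Big\{\frac1p\sum_{j=1}^p I(X_j\ne Y_j)\Big\},$$

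where the minimum is over couplings of $X\sim F$ and $Y\sim G$. This is the least expected share of variables that must be altered to turn $F$ into $G$. It equals half the transport distance for the modified $L_1$ norm $p^{-1}\|x-y\|_1$. A change is *non-sparse* if its size is bounded away from zero.

A function $d(x,y)$ is *label-free* if it is unchanged when the same permutation is applied to the coordinates of $x$ and $y$. A method is *distance-based* if it sees the data only through the matrices $(d(X_h,X_i))_{h,i}$ for some collection of label-free functions $d$. It may be randomised, may choose among these functions adaptively and may take unlimited computing time.

This covers all $L_q$ distances and all kernels and graphs built from them. It also covers the distance based on sample means and variances in Drikvandi and Modarres (2025), and hence their dissimilarity measure, difference distance matrix and permutation test. It does not cover distances that use groups of variables or coordinatewise ranks of the pooled sample.

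Put $X_0=(1,\dots,1)$ and define the augmented Gram matrix

$$\Gamma=\big(\langle X_h,X_i\rangle\big)_{0\le h,i\le n}.$$

The following simple fact reduces all distance-based methods to one object. All proofs are given in Appendix A.

**Theorem 1.** *For every label-free $d$, the matrix $(d(X_h,X_i))_{h,i}$ is a function of $\Gamma$.*

Let $F_0$ be the uniform distribution on $\{-1,1\}^p$. We use two examples.

**Example 1.** Fix $k\ge3$ and let $N=\lfloor p/(2k)\rfloor$. Let $G_k$ be $F_0$ conditioned on each of the first $N$ consecutive blocks of $k$ variables having product one. Any $k-1$ variables are independent fair signs under $G_k$. Under $F_0$ each block has the wrong product with probability $1/2$, and one sign change repairs it. Hence $\bar d(F_0,G_k)=N/(2p)\to1/(4k)$.

**Example 2.** Let $K\ge4$ be a power of two. Keep a share $\alpha$ of the variables as independent fair signs and split the others into independent blocks of length $K$. Draw each block uniformly from the rows of the Sylvester–Hadamard matrix and their negatives. Any three variables are then independent fair signs.

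The expected largest inner product between a uniform vector and these $2K$ vectors is at most $\sqrt{2K\log(2K)}$. The change from $F_0$ therefore has size at least

$$(1-\alpha)\Big\{\tfrac12-\sqrt{\log(2K)/(2K)}\Big\}-o(1).$$

This can be made arbitrarily close to $1/2$, the largest possible distance from $F_0$.

## 3. Multiple change point detection

In general the set of change points is $\mathcal T=\{j\ge2:F_{j-1}\neq F_j\}$, and it divides the sequence into segments. Our main theorem allows any $\mathcal T$. For comparison, we describe a method that estimates $\mathcal T$ with a distance that is not label-free.

Fix $\eta\in(0,1)$ and put $L=\lfloor(\eta/4)\log_2p\rfloor$. Cut the variables into $\lfloor p/L\rfloor$ consecutive windows of length $L$, ignoring any remainder. Let $d_{hi}$ be the share of windows on which $X_h$ and $X_i$ are not identical. This is a grouped distance of the kind used by Chakraborty and Zhang (2021), and it counts collisions as in Batu et al. (2013). Define

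$$T_j=(d_{j-2,j}-d_{j-2,j-1})-(d_{j+1,j}-d_{j+1,j-1}).$$

The two brackets are signed versions of two entries of the difference distance matrix of Drikvandi and Modarres (2025).

**Algorithm 1: Multiple change point detection**

*Input:* The observations $X_1,\dots,X_n$ and the constant $\eta$.

*Step 1:* Calculate $d_{hi}$ for $|h-i|\le3$.

*Step 2:* Calculate $T_j$ for $3\le j\le n-1$.

*Output:* $\hat{\mathcal T}=\{j:T_j>p^{-\eta/3}\}$.

The algorithm takes $O(np)$ operations and needs no recursive segmentation.

## 4. Asymptotic results

Fix an integer $K$ and a number $\alpha\in(0,1)$. We use the following assumptions.

(A1) The variables are divided, in the same way for all observations, into at least $\alpha p$ noise variables and blocks of at most $K$ variables. Under each $F_i$, every variable is a fair sign, and the blocks and the individual noise variables are mutually independent.

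(A2) Under each $F_i$, any $k-1$ variables are independent.

The law of a block may otherwise vary freely from block to block and from observation to observation. Our main result is the following.

**Theorem 2.** *There is a constant $C=C(K,\alpha)$ such that the following hold for all $n\ge1$ and $p\ge2$.*

*(a) Assume (A1) and (A2) with $k\in\{3,4\}$. Let $\Gamma^0$ be the augmented Gram matrix of $n$ independent observations from $F_0$. Then*

$$\mathrm{TV}\{\mathcal L(\Gamma),\mathcal L(\Gamma^0)\}\le C\,\frac{n\log^{10}p}{p^{k/2-1}} .$$

*(b) Let $(F_i)$ and $(F_i')$ satisfy (A1) with the same division of the variables, and let $\Gamma$ and $\Gamma'$ be their augmented Gram matrices. If $F_i$ and $F_i'$ agree on every set of at most six variables, for each $i$, then*

$$\mathrm{TV}\{\mathcal L(\Gamma),\mathcal L(\Gamma')\}\le C\,\frac{n\log^{10}p}{p}.$$

Part (b) allows arbitrary dependence within blocks, both before and after a change.

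**Corollary 1.** *Let $\delta$ be the bound in Theorem 2(a). Under its assumptions, the power of any distance-based test exceeds its size under $F_0$ by at most $\delta$. If the location of a single change is uniform on $w$ positions, then any distance-based estimator finds it with probability at most $1/w+\delta$.*

*In particular, $\delta\to0$ for a change from $F_0$ to $G_4$, or to the law in Example 2, whenever $n=o(p/\log^{10}p)$. For a change from $F_0$ to $G_3$, $\delta\to0$ whenever $n=o(\sqrt p/\log^{10}p)$.*

**Remark.** The corollary holds even if the method knows both distributions. Both examples satisfy Assumptions (A1)–(A3) of Drikvandi and Modarres (2025). Their separation constant $\kappa_\tau$ is zero here, and Corollary 1 shows that no other label-free distance can help.

Some noise is needed in Theorem 2, because $\Gamma_{0i}$ determines the product of all coordinates of $X_i$. Some discreteness is also needed in a result about all label-free functions. If $X_1$ had $p$ distinct coordinates, these functions would determine the data up to the order of the variables.

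The next theorem shows that both exponents in Theorem 2(a) are sharp. It also shows that ignorance of the labels does not explain the loss.

**Theorem 3.** *Fix $k\ge3$ and let $n=2m$. Consider testing $F_1=\dots=F_n=F_0$ against a change from $F_0$ to $G_k$ at $m+1$. As $p\to\infty$, both error probabilities tend to zero for*

*(a) a test based on Euclidean distances, if $k=3$ and $n/\sqrt p\to\infty$;*

*(b) a test based on Euclidean distances, if $n\ge22kp/\log p$;*

*(c) a test based on the data matrix and invariant under relabelling the variables, if $n\ge2(k+1)\log_2p$.*

We finally turn to Algorithm 1. Let $\beta(s)$ be the maximum, over $i$ and $t$, of the total variation distance between the joint law of $(X_{i1},\dots,X_{it})$ and $(X_{i,t+s},\dots,X_{ip})$ and the product of their laws. In place of (A1)–(A2) we assume the following, with no stationarity.

(B1) $\sum_{s\ge1}\beta(s)\le b$ for a fixed $b\ge2$.

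**Theorem 4.** *Let $n\le p^{1-\eta}$ and let $p$ be sufficiently large.*

*(a) Assume (B1). If every segment has at least two observations and every change has size at least $(4b+2)/L$, then $P(\hat{\mathcal T}\ne\mathcal T)\le C p^{-\eta/3}\log p$, where $C=C(b,\eta)$.*

*(b) For every test and every $2\le\tau\le n$, there is a law $G$ satisfying (B1), with $\bar d(F_0,G)\ge1/(20\log_2p)$, such that the power against a change from $F_0$ to $G$ at $\tau$ exceeds the size under $F_0$ by at most $1/p$.*

The use of windows of logarithmic length to control $\bar d$ goes back to Ornstein and Weiss (1990), for stationary processes.

## 5. Concluding remarks

The change from $F_0$ to $G_4$ summarises our results. Four observations locate it when the order of the variables is used. Order $\log p$ observations detect it from the data matrix without that order. From label-free distances, the number of observations needed lies between constant multiples of $p/\log^{10}p$ and $p/\log p$. Hence, in any regime $n\le p^{1-\eta}$, no distance-based method is consistent against all non-sparse changes.

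We have not closed the logarithmic gap, and we do not know the smallest number that can replace six in Theorem 2(b). Theorem 3(a) shows that two is not enough. An analogue for continuous variables and a specified distance, such as $L_1$, is also open. The results are asymptotic, and we make no numerical claim for moderate $p$.

## References

Aizenman, M., Lebowitz, J. L. and Ruelle, D. (1987), 'Some rigorous results on the Sherrington–Kirkpatrick spin glass model', *Communications in Mathematical Physics* **112**, 3–20.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013), 'Testing closeness of discrete distributions', *Journal of the ACM* **60**, Article 4.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016), 'Testing for high-dimensional geometry in random graphs', *Random Structures & Algorithms* **49**, 503–532.

Bubeck, S. and Ganguly, S. (2018), 'Entropic CLT and phase transition in high-dimensional Wishart matrices', *International Mathematics Research Notices* **2018**, 588–606.

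Chakraborty, S., Wang, R. and Zhang, X. (2021), 'High-dimensional change-point detection using generalized homogeneity metrics'. arXiv:2105.08976.

Chakraborty, S. and Zhang, X. (2021), 'A new framework for distance and kernel-based metrics in high dimensions', *Electronic Journal of Statistics* **15**, 5455–5522.

Chen, H. and Zhang, N. (2015), 'Graph-based change-point detection', *The Annals of Statistics* **43**, 139–176.

Dawn, T., Roy, A., Manna, A. and Ghosh, A. K. (2021), 'Some clustering-based change-point detection methods applicable to high dimension, low sample size data'. arXiv:2111.14012.

Drikvandi, R. and Modarres, R. (2025), 'A distribution-free method for change point detection in non-sparse high dimensional data', *Journal of Computational and Graphical Statistics* **34**, 290–305.

Erdős, P. and Rényi, A. (1963), 'On two problems of information theory', *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* **8**, 229–243.

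Garreau, D. and Arlot, S. (2018), 'Consistent change-point detection with kernels', *Electronic Journal of Statistics* **12**, 4440–4486.

Ghoshal, S., Banerjee, B. and Ghosh, A. K. (2025), 'On high-dimensional change-point detection based on pairwise distances'. arXiv:2511.10078.

Ghoshal, S., Dawn, T., Roy, A. and Ghosh, A. K. (2026), 'Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension'. arXiv:2612.23958.

Hall, P., Marron, J. S. and Neeman, A. (2005), 'Geometric representation of high dimension, low sample size data', *Journal of the Royal Statistical Society: Series B* **67**, 427–444.

Li, J. (2020), 'Asymptotic distribution-free change-point detection based on interpoint distances for high-dimensional data', *Journal of Nonparametric Statistics* **32**, 157–184.

Matteson, D. S. and James, N. A. (2014), 'A nonparametric approach for multiple change point analysis of multivariate data', *Journal of the American Statistical Association* **109**, 334–345.

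Mineka, J. (1973), 'A criterion for tail events for sums of independent random variables', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **25**, 163–170.

Ornstein, D. S. and Weiss, B. (1990), 'How sampling reveals a process', *The Annals of Probability* **18**, 905–930.

Ray Choudhury, J. and Xie, Y. (2026), 'High-dimensional robust change-point detection via angular kernel statistics'. arXiv:2605.25855.

Song, H. (2026), 'Nonparametric change-point analysis: representations, calibration, and localization'. arXiv:2611.32158.

Talagrand, M. (2011), *Mean Field Models for Spin Glasses, Volume I*, Springer.

Yan, J. and Zhang, X. (2023), 'Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders', *Biometrika* **110**, 411–430.

Zhu, C. and Shao, X. (2021), 'Interpoint distance based two sample tests in high dimension', *Bernoulli* **27**, 1189–1211.

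## Appendix A: Technical proofs

### Appendix A.1: Proof of Theorem 1

For $a,b\in\{-1,1\}$, the number of $j$ with $(X_{hj},X_{ij})=(a,b)$ is $(p+a\Gamma_{0h}+b\Gamma_{0i}+ab\Gamma_{hi})/4$. These four counts determine $(X_h,X_i)$ up to a common permutation of the coordinates. ∎

### Appendix A.2: Proof of Theorem 2

Constants depend only on $K$ and $\alpha$. Put $k=4$ in part (b). Since total variation is at most one, we may assume that $p$ is large and $n\le p^{k/2-1}/\log^{10}p$. Set

$$\xi=\tfrac12\,18^{-K/2},\qquad r=\lceil\log p\rceil,\qquad t_0=\lceil Kr\log_2p\rceil+1,$$

$$R=\lceil C_1t_0\rceil,\qquad M=\lfloor c_1p/\log^5p\rfloor,\qquad B=\lceil8M\log p\rceil .$$

The constant $C_1$ is chosen in the proof of Lemma A.2. We then take $c_1$ small enough that $Kt_0RB\le\alpha p$. For large $p$ we have $n+1\le M/32$, $64Kr\le M$ and $B+2\le p$.

The first lemma says that a small shift hardly changes the law of a vector of noise inner products, and that its effect is spread evenly over the coordinates.

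**Lemma A.1.** *Let $A$ be an $M\times RB$ matrix and $a$ a vector of length $RB$, with all entries independent fair signs. Let $\nu$ be the law of $(A,Aa)$. For $z\in\{-1,1\}^M$, let $\nu_z$ be the law of $(A,Aa+2z)$. There are functions $e_z$ with $|e_z|\le\xi$ such that*

$$\|\nu_z-(1+e_z)\nu\|\le Ce^{-cR},\tag{A.1}$$

*where $c$ and $C$ depend only on $\xi$, and*

$$\int e_ze_{z'}\,d\nu=\sum_{H\subseteq\{1,\dots,M\}}\gamma_H\,\chi_H(z)\chi_H(z'),\qquad 0\le\gamma_H\le\xi^2\binom M{|H|}^{-1}.\tag{A.2}$$

*Proof.* Divide the columns into $R$ groups of $B$. For one group $(A',a')$, let $\pi$ be the conditional law of $A'a'$ given $A'$. Let $\theta(A',z)$ be the total variation distance between $\pi$ and its translate by $2z$.

Append a uniform column $z$ to $A'$ and a fair sign $a_0$ to $a'$, and put $w=A'a'+a_0z$. Each coordinate of $w$ takes at most $B+2$ values. Given $(A',z)$, the $B+1$ input signs are independent, so their mutual informations with $w$ add up to at most $M\log(B+2)$. Exchangeability of the columns and Pinsker's inequality give

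$$\tfrac12E\theta^2\le I(a_0;w\mid A',z)\le\frac{M\log(B+2)}{B+1}\le\tfrac18 .$$

Changing the signs of rows shows that the law of $\theta(A',z)$ is the same for every fixed $z$. Hence $E\theta(A',z)\le1/2$ for every $z$.

Fix $z$. The measure $\mu(w)=\min\{\pi(w),\pi(w+2z)\}$ has mass $1-\theta$, and $\pi(w)\ge\{\mu(w)+\mu(w-2z)\}/2$. Thus, with conditional probability $1-\theta$, the vector $A'a'$ can be written as a random vector plus $2z$ times an independent Bernoulli$(1/2)$ variable. This is Mineka's decomposition.

Adding over the groups, we can write $Aa=W+2z\zeta$. Here $\zeta$ is Binomial$(\rho,1/2)$ given $(A,W,\rho)$, and $\rho$ is binomial with $R$ trials and success probability at least $1/2$. Passing from $\nu$ to $\nu_z$ replaces $\zeta$ by $\zeta+1$.

For two measures on a countable set define

$$\Psi(\mu',\mu)=\sum_x\{\mu'(x)-(1+\xi)\mu(x)\}_++\sum_x\{(1-\xi)\mu(x)-\mu'(x)\}_+ .$$

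This functional is jointly convex and does not increase under a common mapping. Given $\rho$, the ratio of the probabilities that $\zeta+1=j$ and that $\zeta=j$ is $j/(\rho-j+1)$. It lies in $[1-\xi,1+\xi]$ when $|j-\rho/2|\le\xi\rho/8$ and $\rho\ge4/\xi$. Hoeffding's inequality, applied to $\zeta$ and to $\rho$, therefore gives $\Psi(\nu_z,\nu)\le Ce^{-cR}$.

Let $1+e_z$ be the ratio $\nu_z/\nu$ clipped to $[1-\xi,1+\xi]$, with $e_z=0$ where $\nu=0$. The left side of (A.1) equals $\Psi(\nu_z,\nu)$, which proves (A.1).

A signed permutation $g$ of the $M$ rows preserves $\nu$ and carries $\nu_z$ to $\nu_{gz}$. So the integral in (A.2) is invariant under $(z,z')\mapsto(gz,gz')$. It therefore has the stated expansion, with $\gamma_H$ depending only on $|H|$. The kernel is positive semidefinite, so $\gamma_H\ge0$. Taking $z=z'$ gives $\sum_H\gamma_H\le\xi^2$, which proves (A.2). ∎

We next bound how well a product of entries of one block can be predicted from a noisy Gram matrix. Let $U$ be a random sign matrix with rows $0,\dots,n$ and at most $K$ columns $v_l$. Row $0$ consists of ones. The other rows are independent and each of their entries is a fair sign, with arbitrary dependence inside a row. Call a row *free* if it is uniformly distributed.

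For $t\ge0$, let $Z_l$ be $(n+1)\times tRB$ matrices of independent fair signs, independent of each other and of $U$. For a set $S$ of positions of $U$, put

$$Y^t=\big(v_lv_l^T+Z_lZ_l^T\big)_l,\qquad \lambda_t(S)=E\big[E\{\chi_S(U)\mid Y^t\}^2\big].$$

**Lemma A.2.** *Suppose that $1\le|S|\le Kr$ and that $S$ lies in free rows. Then, with $s=\lceil|S|/2\rceil$,*

$$\lambda_{t_0}(S)\le2(64s/M)^s .$$

*Proof.* We derive a recursion in $t$, iterate it and count the resulting graphs.

*Step 1: replacing one row.* In Steps 1 and 2 the set $S$ is arbitrary. Fix $t\ge1$ and a row $i\ge1$, with value $u$. Let $U'$ be $U$ with this row replaced by an independent uniform row $u'$. Split $Z_l=[Z_l',Z_l'']$, where $Z_l''$ has $RB$ columns. Let $Y'$ be the version of $Y^{t-1}$ built from $U'$ and the $Z_l'$.

Let $a_l$ be row $i$ of $Z_l''$. Let $A_l$ consist of the other $n$ rows of $Z''_l$ and $M-n$ auxiliary rows of new fair signs. Similarly, let $\tilde v_l$ consist of the $n$ entries of $v_l$ outside row $i$ and $M-n$ auxiliary fair signs. Define

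$$O_l=\big(A_l,\;A_la_l+(u_l-u_l')\tilde v_l\big),\qquad O=(O_l)_l .$$

Then $Y^t$ is a function of $(Y',O)$. Indeed, its entries outside row and column $i$ are obtained from $Y'$ by adding entries of $A_lA_l^T$. Its off-diagonal entries in row $i$ are obtained by adding entries of the second component of $O_l$. Its diagonal is constant.

Let $V$ consist of $U'$ and the auxiliary entries of the $\tilde v_l$, and put $z_l=-u_l'\tilde v_l$. The row $u$ is independent of $(V,Y')$. Given $(V,Y',u)$, the $O_l$ are independent. The law of $O_l$ is $\nu$ if $u_l=u_l'$ and $\nu_{z_l}$ otherwise.

Let $\tilde E$ denote expectation when the $O_l$ are instead drawn from $\nu$, independently of each other and of $(V,Y',u)$. Put

$$D=\prod_l\Big\{1+\frac{1-u_lu_l'}2\,e_{z_l}(O_l)\Big\}\ge2^{-K}.$$

By (A.1), every function $f$ of $(V,Y',u,O)$ with $|f|\le1$ satisfies $|Ef-\tilde E(fD)|\le\varepsilon$, where $\varepsilon=Ce^{-cR}$. Choose $C_1$ so that $6\varepsilon\le2^{-t_0}$.

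Let $g=E\{\chi_S(U)\mid Y',O\}$, set to zero off the support, and let $\lambda=Eg^2=E(g\chi_S)$. Then $\lambda_t(S)\le\lambda$ and $2^{-K}\tilde Eg^2\le\lambda+\varepsilon$. With $\Phi=\tilde E(\chi_SD\mid Y',O)$, we get

$$\lambda\le\tilde E(g\Phi)+\varepsilon\le2^{-K-1}\tilde Eg^2+2^{K-1}\tilde E\Phi^2+\varepsilon .$$

Consequently,

$$\lambda_t(S)\le2^K\tilde E\Phi^2+3\varepsilon.\tag{A.3}$$

*Step 2: the recursion.* Let $S_i$ be the set of columns that $S$ occupies in row $i$, and let $S^-$ be the part of $S$ outside that row. Expanding $D$ and averaging over $u$ gives

$$\Phi=\sum_{J'\subseteq J}(-1)^{|J'|}2^{-|J|}\,E\{\chi_{S_i\triangle J'}(u)\}\,\Phi_{J,J'},$$

$$\Phi_{J,J'}=\tilde E\Big\{\chi_{S^-}(U')\chi_{J'}(u')\prod_{l\in J}e_{z_l}(O_l)\Bigm|Y',O\Big\},$$

where $J$ and $J'$ are sets of columns. There are at most $3^K$ terms. Call $(J,J')$ *admissible* if $E\chi_{S_i\triangle J'}(u)\ne0$.

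To calculate $\tilde E\Phi_{J,J'}^2$, take two conditionally independent copies of $V$ given $Y'$ and integrate out $O$ using (A.2). This gives

$$\tilde E\Phi_{J,J'}^2=\sum_{(H_l)_{l\in J}}\prod_{l\in J}\gamma_{H_l}\;E\Big[E\Big\{\chi_{S^-}(U')\chi_{J'}(u')\prod_{l\in J}\chi_{H_l}(z_l)\Bigm|Y'\Big\}^2\Big].$$

A term vanishes if some $H_l$ contains an auxiliary index, because the auxiliary signs are independent of $(U',Y')$. We may thus regard each $H_l$ as a subset of $\{0,\dots,n\}\setminus\{i\}$.

The product inside the conditional expectation is then $\pm\chi_{S'}(U')$. The set $S'$ is obtained from $S$ by switching membership of positions as follows:

- switch $(i,l)$ for each $l\in S_i\triangle J'$;
- switch both $(i,l)$ and $(h,l)$ for each $l\in J$ and each $h\in H_l$.

By (A.3) and the Cauchy–Schwarz inequality,

$$\lambda_t(S)\le3\varepsilon+6^K\sum_{(J,J')\ \mathrm{admissible}}\ \sum_{(H_l)_{l\in J}}\ \prod_{l\in J}\gamma_{H_l}\;\lambda'_{t-1}(S').\tag{A.4}$$

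Here $\lambda'$ refers to $U'$, which satisfies the same assumptions as $U$ and in which row $i$ is free.

*Step 3: iteration.* Start from the set $S$ in the lemma. Given the current set and the current law, call a row $i\ge1$ *active* if it contains exactly one position of the set, or if it is free and contains at least one. Apply (A.4) to the first active row, and repeat on each resulting term. Stop when no row is active or after $t_0$ steps, and then use $\lambda\le1$.

This produces a weighted sum over paths. Call a path *complete* if it ends with no active row.

In an active row we have $E\chi_{S_i}(u)=0$, so every admissible pair has $J\ne\emptyset$. By (A.2), each set $H$ of at most $n$ rows satisfies

$$\gamma_H\le\xi^2\,|H|!\,(2/M)^{|H|}.\tag{A.5}$$

The sum of $\gamma_H$ over the available sets is therefore at most $4\xi^2/3$. The total weight of one step is at most $18^K\cdot4\xi^2/3\le1/2$. Hence the incomplete paths contribute at most $2^{-t_0}$, and the additive errors contribute at most $6\varepsilon\le2^{-t_0}$.

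*Step 4: the graph of a complete path.* For every step at row $i$, every $l\in J$ and every $h\in H_l$, draw an edge of colour $l$ from $i$ to $h$. Let $m$ be the number of edges and $I$ the set of rows that meet the initial set $S$.

For a row $h\ge1$, let $\Omega_h$ be the set of colours that have odd degree at $h$. Let $Q_h$ be the set $S_h\triangle J'$ used in the first step taken at $h$, with $Q_h=\emptyset$ if no step is taken there. Admissibility forces this set to be empty in a free row, and so in all later steps at $h$. It also forces $|Q_h|\ne1$, since single entries have mean zero. By Step 2, row $h$ of the final set equals row $h$ of the initial set, switched by $Q_h\triangle\Omega_h$.

If $h\in I$, then the row is free throughout and ends empty. Thus $\Omega_h=S_h$, and $h$ has degree at least $|S_h|$.

Now let $h\notin I\cup\{0\}$ be an endpoint of some edge. If a step was taken at $h$, the row ends free and empty, so $\Omega_h=Q_h$. Otherwise its final content is $\Omega_h$, and it is not active. In both cases $|\Omega_h|\neq1$, so $h$ has degree at least two.

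If there are $m'$ rows of the latter kind, then $2m\ge|S|+2m'$, and so $m-m'\ge s$. List the $m$ heads of the edges step by step, taking the elements of each $H_l$ in any order. At least $s$ entries of this list are *repeats*, meaning that they lie in $I\cup\{0\}$ or occur earlier in the list.

*Step 5: counting.* Fix the number of steps, the pairs $(J,J')$ and the sizes $|H_l|$. The list of heads then determines the path, and each path gives $\prod|H_l|!$ lists. Since $|I|\le2s$, the number of lists with at least $s$ repeats is at most $\binom ms(m+2s)^s(n+1)^{m-s}$.

We have $n+1\le M/32$, $\binom ms\le2^m$ and $(m+2s)^s\le(2s)^s2^m$. Therefore

$$(2/M)^m\binom ms(m+2s)^s(n+1)^{m-s}\le(64s/M)^s\,4^{-m}.$$

By (A.5), this bounds the total weight of these complete paths, apart from a factor $6^K\xi^{2|J|}$ for each step. Summing $4^{-m}$ over the sizes, and then summing over the pairs, contributes at most $18^K\cdot4\xi^2/3\le1/2$ per step. Every path has at least one step, so the complete paths have total weight at most $(64s/M)^s$.

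Together with Step 3 and $2^{1-t_0}\le p^{-Kr}\le(64s/M)^s$, this proves the lemma. ∎

*Proof of part (a).* Following Lindeberg's method, replace the blocks one at a time by blocks of independent fair signs. Let $U$ hold the block being replaced, including row $0$.

Multiplying a column by a sign does not change its contribution to $\Gamma$. We may therefore suppose that the noise columns consist of independent fair signs in all $n+1$ rows. Assign $t_0RB$ of them to each column of $U$, and put $Y=Y^{t_0}$. Then $\Gamma$ is the sum of the components of $Y$ and an independent matrix whose law is not affected by the replacement. It suffices to compare the two laws of $Y$.

Let $P$ be the law under which rows $1,\dots,n$ of $U$ are free. By (A2), the other law has density $\prod_i(1+f_i)$ with respect to $P$. Here $f_i$ is a combination of products of at least $k$ entries of row $i$, with coefficients in $[-1,1]$. Write $f_I=\prod_{i\in I}f_i$. Grouping sets of at least $r$ rows by their $r$ largest elements gives

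$$\prod_{i=1}^n(1+f_i)-1=\sum_{1\le|I|<r}f_I+\sum_{|I|=r}f_I\prod_{i<\min I}(1+f_i).\tag{A.6}$$

Twice the total variation distance is the $L^1(P)$ norm of the conditional expectation of (A.6) given $Y$.

For $|I|=j\le r$, the function $f_I$ has at most $2^{Kj}$ terms $\chi_S$, each with $kj\le|S|\le Kj$. Whenever the rows in $I$ are free, Lemma A.2 gives

$$\lambda_{t_0}(S)\le\Lambda_j:=2(64Kj/M)^{kj/2}.$$

Consider the first sum in (A.6). For $i\ge1$, changing the sign of $U_{il}$ and of row $i$ of $Z_l$ preserves $P$ and acts on $Y$ by a fixed bijection. It changes the sign of $E_P(\chi_S\mid Y)$ if $(i,l)\in S$, and leaves it unchanged otherwise. These conditional expectations are therefore orthogonal for different sets $S$.

Under $P$, the pairs formed by $v_l$ and the $l$th component of $Y$ are independent. If $S$ lies in one row, then $\lambda_{t_0}(S)$ factorises over its positions, and Lemma A.2 gives the better bound $(128/M)^k$. The squared $L^2(P)$ norm of the conditional expectation of the first sum is thus at most

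$$n2^K(128/M)^k+\sum_{j=2}^{r-1}\binom nj2^{Kj}\Lambda_j\le CnM^{-k}+2\sum_{j=2}^{r-1}\big(CjnM^{-k/2}\big)^j\le Cn^2M^{-k}.$$

We used $\binom nj\le(en/j)^j$, $k\le4$ and $rnM^{-k/2}\to0$.

Consider the second sum in (A.6). The factor $\prod_{i<\min I}(1+f_i)$ is the density of a law $P_I$ that satisfies the assumptions of Lemma A.2, and under which the rows in $I$ are free. A term $\chi_S$ of $f_I$ contributes at most $E_{P_I}|E_{P_I}(\chi_S\mid Y)|\le\Lambda_r^{1/2}$ to the $L^1(P)$ norm. The total contribution is at most

$$\binom nr2^{Kr}\Lambda_r^{1/2}\le2\big(CnM^{-k/4}\big)^r\le2p^{-3},$$

because $nM^{-k/4}\to0$ and $r\ge\log p$.

One replacement therefore costs at most $CnM^{-k/2}$. There are at most $p$ blocks, and $pnM^{-k/2}\le Cn\,p^{1-k/2}\log^{10}p$. This proves (a).

*Proof of part (b).* Replace one row of one block at a time, and reduce to $Y$ as above. Take as reference the law under which that row is free and all other rows have their current laws. The difference of the two densities is a combination of at most $2^K$ products $\chi_S$ in that row, with $7\le|S|\le K$ and coefficients in $[-2,2]$.

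Lemma A.2 applies with $s\ge4$, so the replacement costs at most $CM^{-2}$. There are at most $np$ replacements, and $npM^{-2}\le Cn\log^{10}p/p$. ∎

### Appendix A.3: Proof of Corollary 1

By Theorems 1 and 2(a), the output of any distance-based method has a law within $\delta$ of its law under $F_0$. This proves the statement about tests. Under $F_0$, the probabilities of the $w$ candidate locations add up to at most one, which proves the statement about estimators. Both examples satisfy (A1). Assumption (A2) holds with $k=3$ for $G_3$, and with $k=4$ for $G_4$ and Example 2. ∎

### Appendix A.4: Proof of Theorem 3

The Euclidean distances determine $\Gamma^*=(\Gamma_{hi})_{1\le h,i\le n}$, since $\|X_h-X_i\|_2^2=2p-2\Gamma_{hi}$.

(a) Define

$$\psi_{hi}=\frac{\Gamma_{hi}^3-(3p-2)\Gamma_{hi}}6=\sum_{|J|=3}\chi_J(X_h)\chi_J(X_i).$$

For $m<h<i\le n$, the conditional mean of $\psi_{hi}$ given either observation is $0$ under the null hypothesis and $N$ under the alternative. These terms are therefore uncorrelated under both hypotheses.

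Each has variance $O(p^3)$, because $\Gamma_{hi}$ is a sum of at most $p$ independent, bounded, centred variables. Their average has variance $O(p^3/m^2)=o(N^2)$. Rejecting when the average exceeds $N/2$ gives the result by Chebyshev's inequality.

(b) We use the coin weighing argument of Erdős and Rényi (1963). Let $n_0=\lceil5p/\log p\rceil$, and let $A$ be the matrix of the first $n_0$ observations. Under the null hypothesis, a vector in $\{-1,0,1\}^p$ with $s\ge1$ nonzero entries is orthogonal to a given row of $A$ with probability at most $\min(1/2,s^{-1/2})$. Treating $s\le\sqrt p$ and $s>\sqrt p$ separately, the map $x\mapsto Ax$ fails to be injective on $\{-1,1\}^p$ with probability at most

$$(2p+1)^{\sqrt p}\,2^{-n_0}+3^pp^{-n_0/4}=o(1).$$

Reject if $\Gamma^*$ is the Gram matrix of some sign matrix whose last $m$ rows lie in the support of $G_k$. The power is one, and at most $2^{np-mN}$ values of $\Gamma^*$ lead to rejection.

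If $A$ is injective, then $A$ and $\Gamma^*$ determine all the observations. So each value of $\Gamma^*$ comes from at most $2^{n_0p}$ data matrices with injective $A$. The size is at most $o(1)+2^{n_0p-mN}$, which tends to zero when $m\ge11kp/\log p$.

(c) Reject if some set of $k$ variables has product one in each of the last $m$ observations. The power is one and the size is at most $p^k2^{-m}\le1/p$. ∎

### Appendix A.5: Proof of Theorem 4

(a) Let $F$ satisfy (B1). Let $F^*$ be the product of its marginals on the windows, treating the remainder as a last, shorter window. We first show that $\bar d(F,F^*)\le2b/L$. By Kantorovich duality, it suffices to compare expectations of a function $f$ that changes by at most one when one coordinate changes.

Make the windows independent of the preceding variables one at a time, starting from the last. For the current window $(y_1,y_2,\dots)$, set $y_1,y_2,\dots$ equal to one in turn. This writes $f$ as a function that does not involve the window plus a telescoping sum. The $s$th term of the sum lies in $[-1,1]$ and does not involve $y_1,\dots,y_{s-1}$, so its expectation changes by at most $2\beta(s)$. There are at most $p/L$ cuts, which proves the claim.

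Let $\pi_{i,l}$ be the probability vector of $X_i$ on the $l$th full window, and let $\mathrm{av}$ denote the average over these windows. Since $Ed_{hi}=1-\mathrm{av}\langle\pi_{h,l},\pi_{i,l}\rangle$ for $h\neq i$,

$$ET_j=\mathrm{av}\,\langle\pi_{j-2,l}-\pi_{j+1,l},\ \pi_{j-1,l}-\pi_{j,l}\rangle .$$

This is zero if $j\notin\mathcal T$. If $j\in\mathcal T$, coupling the windows separately gives

$$\frac{4b+2}L\le\bar d(F_{j-1},F_j)\le\frac{4b}L+\frac Lp+\mathrm{av}\,\mathrm{TV}(\pi_{j-1,l},\pi_{j,l}).$$

The last average is thus at least $1/L$. Both adjacent segments have at least two observations, so the Cauchy–Schwarz inequality gives, for large $p$,

$$ET_j=\mathrm{av}\,\|\pi_{j-1,l}-\pi_{j,l}\|_2^2\ge4\cdot2^{-L}L^{-2}\ge2p^{-\eta/3}.$$

A pair of independent observations has mixing coefficients at most $2\beta(s)$. Hence $\mathrm{Var}(d_{hi})\le(1+4b)/\lfloor p/L\rfloor$ and $\mathrm{Var}(T_j)\le CL/p$. By Chebyshev's inequality, some $T_j$ differs from its mean by at least $p^{-\eta/3}$ with probability at most $CnLp^{2\eta/3-1}\le Cp^{-\eta/3}\log p$. Otherwise $\hat{\mathcal T}=\mathcal T$.

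(b) Put $\ell=\lceil4\log_2p\rceil$ and form $\lfloor p/(2\ell)\rfloor$ consecutive blocks $(w_1,x_1,\dots,w_\ell,x_\ell)$. For each block choose a function $g:\{-1,1\}^\ell\to\{-1,1\}$. Let $G$ be $F_0$ conditioned on $x_1\cdots x_\ell=g(w)$ in every block.

Deleting any one $x_j$ leaves the other variables of its block independent. Any two adjacent variables of a block include some $x_j$. Thus $\beta(s)=0$ for $s\ge3$, and (B1) holds. Under $F_0$ each constraint fails with probability $1/2$, so for large $p$

$$\bar d(F_0,G)\ge\frac{\lfloor p/(2\ell)\rfloor}{2p}\ge\frac1{20\log_2p}.$$

Now choose the functions $g$ independently and uniformly at random. The vectors $w$ are uniform under both hypotheses. Given these vectors, the remaining variables are also uniform under both hypotheses, unless two observations have the same $w$ in some block. That event has probability at most $pn^22^{-\ell}\le1/p$. The average power of any test therefore exceeds its size by at most $1/p$, and the same holds for at least one choice of the functions. ∎
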